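# When Does the Vocabulary Size Matter? Deterministic Token Transmission between Mismatched Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A sender holds a next-token distribution $p$ on $N$ tokens and a token of probability at least $\alpha$, such as its greedy token. A receiver holds a distribution $q$, unknown to the sender, with $\mathrm{KL}(p\Vert q)\le\epsilon$. With shared randomness, the token can be sent at a cost independent of $N$. Haramaty and Sudan asked whether deterministic communication between mismatched priors can also avoid a dependence on $N$. We settle this question for KL mismatch and determine the cost for every $\alpha\in(0,1)$ and $\epsilon>0$. There are thresholds $\epsilon_1>\epsilon_2>\cdots$ with an explicit limit $g(\alpha)\approx\alpha^2/2$. The cost is $O(1)$ bits when $\epsilon<g(\alpha)$, and $\Theta(\log^*N)$ bits when $\epsilon=g(\alpha)$. When $\epsilon_k\le\epsilon<\epsilon_{k-1}$, it equals the $k$-fold iterated logarithm of $N$, up to an additive constant. We also find the exact threshold for independence of $N$ under two-sided Rényi mismatch of every finite order. The case of infinite order, in which the question was first posed, is not resolved here.

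## 1 Introduction

Many inference systems keep two versions of a predictive model in different places. A device may run a distilled copy of a server's model, or a file compressed with one copy of a language model may be decompressed with a quantized copy. In each case, one side wants to identify a token cheaply by relying on the other side having a similar distribution. Arithmetic coding does not achieve this, because it needs identical distributions.

Shared randomness gives a simple solution. A token that is likely for the sender belongs to a short list of tokens that are likely for the receiver, so a short random hash identifies it with high probability. A deterministic sender has a harder task, since she does not know the list and must succeed for every list. Haramaty and Sudan (2014) asked whether her cost can still be independent of the vocabulary size $N$.

They measured mismatch by the largest log-likelihood ratio. Log-loss training and distillation control a weaker quantity, the KL divergence. Their upper bounds do not apply to it, and we know of no earlier characterization of the deterministic cost in this setting.

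We give a complete characterization. The main step is to compute the smallest divergence at which a sequence of $k$ probabilities can be confused with its own shift. These values turn out to be exactly the points at which the cost changes.

We prove the following results.

- Under KL mismatch, we determine the deterministic cost up to an additive constant at every noncritical value of $\epsilon$. Every iterated logarithm of $N$ occurs (Theorem 4.2).
- At the single critical value, the cost is $\Theta(\log^*N)$ (Section 4.5).
- Under two-sided Rényi mismatch of any finite order, we find the threshold separating cost $O(1)$ from cost $\Omega(\log^*N)$. Consequently, no deterministic compression scheme has expected length bounded in terms of the entropy and the mismatch alone (Section 5).
- Our coloring method reduces the doubly exponential factor in Golowich's (2018) bound for chain graphs. For fixed depth, the new exponent is within a logarithmic factor of his lower bound (Corollary 4.10).

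## 2 Related Works

**Compression with uncertain priors.** Juba et al. (2011) showed that $H(p)+2\Delta+O(1)$ bits suffice with shared randomness when $|\log(p/q)|\le\Delta$. Braverman and Juba (2018) proved nearly matching lower bounds. Haramaty and Sudan (2014) gave a deterministic scheme of length $O(H(p)+\Delta+\log\log N)$. They also gave a scheme that may drop messages and whose length is exponential in $H(p)$ and $\Delta\log^*N$. Their lower bounds, and those of Golowich (2018), apply to senders who inspect only the first few level sets of their prior. Ours apply to all senders.

**Mismatched language models.** Adler and Tang (2026) and Hu and Tang (2026) design compressors that tolerate bounded errors in logits or probabilities. Sharma (2026) computes the least KL divergence at which a draft model can disagree with a target's greedy token. His certificate in terms of the top-two margin $\gamma$ is $g(\gamma)$, for the function $g$ defined below. In our problem, the same function is evaluated at the token's probability, and no margin is needed.

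**Coloring methods.** We use the classical bounds for shift graphs (Erdős and Hajnal, 1968; Cole and Vishkin, 1986; Linial, 1992), which Haramaty and Sudan first connected to uncertain priors. Iterated logarithms also describe the chromatic numbers of individual type graphs (Avart et al., 2017). Lemma 4.4 uses the first-differing-bit map familiar from stepping-up arguments. Lemma 5.1 adapts an argument from lower bounds for distributed coloring (Kuhn and Wattenhofer, 2006; Hefetz et al., 2016).

## 3 Preliminaries

### 3.1 Token Transmission

Let $V=\{0,\dots,N-1\}$, and fix $\alpha\in(0,1)$ and $\epsilon>0$. Divergences are in nats and $\log$ has base 2. We write $\log^{(k)}$ for the $k$-fold logarithm, and $\log^*N$ for the least $k$ with $\log^{(k)}N\le1$. Asymptotic statements are for $N\to\infty$, with the other parameters fixed.

An *input* is a pair $(p,m)$, where $p$ is a distribution on $V$ and $p(m)\ge\alpha$. A *$b$-bit code* consists of deterministic maps $\mathrm{Enc}$ and $\mathrm{Dec}$, with $\mathrm{Enc}(p,m)\in\{0,1\}^b$, such that
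$$\mathrm{Dec}(q,\mathrm{Enc}(p,m))=m\qquad\text{whenever }\mathrm{KL}(p\Vert q)\le\epsilon .$$
Let $C_N(\alpha,\epsilon)$ be the least possible $b$.

Define the *radius* of two distributions by
$$\rho(p,p')=\min_q\max\{\mathrm{KL}(p\Vert q),\mathrm{KL}(p'\Vert q)\}.$$
Inputs $(p,m)$ and $(p',m')$ *conflict* if $m\ne m'$ and $\rho(p,p')\le\epsilon$. A decoder exists exactly when conflicting inputs receive different encodings. Hence $C_N=\lceil\log\chi\rceil$, where $\chi$ is the chromatic number of the conflict graph.

### 3.2 The Radius of a Pair

By data processing, pooling coordinates cannot increase $\rho$. The redundancy–capacity theorem (Cover and Thomas, 2006, Theorem 13.1.1) gives
$$\rho=\max_{\pi\in[0,1]}I_\pi,\qquad I_\pi=\pi\,\mathrm{KL}(p\Vert\mu_\pi)+(1-\pi)\,\mathrm{KL}(p'\Vert\mu_\pi),\tag{1}$$
where $\mu_\pi=\pi p+(1-\pi)p'$. The mutual information $I_\pi$ is jointly continuous, so $\rho$ is uniformly continuous on each finite alphabet.

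For $x\in[-1,1]$, let
$$g(x)=\frac{1+x}{2}\ln(1+x)+\frac{1-x}{2}\ln(1-x).$$
This function is even, vanishes at 0, and satisfies $g''(x)=1/(1-x^2)\ge1$. Put $\mu=(p+p')/2$ and $x=(p-p')/(p+p')$. Then $\mathbb E_\mu|x|=\mathrm{TV}(p,p')$, and Jensen's inequality gives the standard bound
$$\rho(p,p')\ \ge\ I_{1/2}=\mathbb E_\mu\,g(x)\ \ge\ g(\mathrm{TV}(p,p')).\tag{2}$$

Throughout, $\lambda=(1-\alpha)/(1+\alpha)$. Thus $v\mapsto\alpha\lambda^{|v|}$ is a distribution on $\mathbb Z$.

### 3.3 Shift Graphs

The vertices of the shift graph $S(N,k)$ are the increasing $k$-tuples of tokens. Its edges join $(z_1,\dots,z_k)$ to $(z_2,\dots,z_{k+1})$ whenever $z_1<\dots<z_{k+1}$. For $1\le k\le1+\log^*N$,
$$\log^{(k-1)}N\ \le\ \chi(S(N,k))\ \le\ 4\bigl(\log^{(k-1)}N+3\bigr).\tag{3}$$
Appendix A.1 recalls the proof.

## 4 Transmission under KL Mismatch

### 4.1 Setup and Exact Thresholds

A *$k$-profile* is a vector $w\in[0,1]^k$ with $|w|:=\sum_iw_i\le1$ and $\max_iw_i\ge\alpha$. It defines two distributions on $k+2$ points:
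$$P_w=(w_1,\dots,w_k,\,0,\,1-|w|),\qquad P'_w=(0,\,w_1,\dots,w_k,\,1-|w|).$$
Set
$$\epsilon_k=\min_{k\text{-profiles }w}\rho(P_w,P'_w),\qquad\epsilon_0=\infty .$$
The minimum exists by compactness and depends only on $k$ and $\alpha$.

**Proposition 4.1 (The thresholds).** The sequence $(\epsilon_k)$ is strictly decreasing, and
$$\epsilon_1=\alpha\ln2,\qquad \epsilon_k\ge\max\Bigl\{g(\alpha),\frac{\alpha}{k+1}\Bigr\},\qquad\epsilon_{2n+1}\le g(\alpha)+\lambda^n .$$

The proof is in Appendix A.2. In particular, $\epsilon_k$ decreases to $g(\alpha)$, so the following cases cover every $\epsilon>0$.

**Theorem 4.2 (Cost of deterministic transmission).**
$$C_N(\alpha,\epsilon)=\begin{cases}O(1)&\text{if }\epsilon<g(\alpha),\\ \Theta(\log^*N)&\text{if }\epsilon=g(\alpha),\\ \log^{(k)}N+O(1)&\text{if }\epsilon_k\le\epsilon<\epsilon_{k-1},\ k\ge1.\end{cases}$$
The lower bounds hold even if $m$ is promised to be the greedy token of $p$.

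We prove the third case in Sections 4.2 and 4.3, and the first two in Sections 4.4 and 4.5.

To interpret the theorem, fix a small $\epsilon$ and vary $\alpha$. The cost is independent of the vocabulary exactly when $\alpha>g^{-1}(\epsilon)$, and $g^{-1}(\epsilon)=\sqrt{2\epsilon}\,(1-\epsilon/6+O(\epsilon^2))$ (Sharma, 2026). If $\alpha\le\epsilon/\ln2$, the receiver's model saves only $O(1)$ bits in the worst case. Between these values, $\alpha>k\epsilon$ guarantees a cost of at most $\log^{(k)}N+O(1)$.

### 4.2 General Lower Bound

**Proposition 4.3.** If $\epsilon\ge\epsilon_k$, then $C_N\ge\log^{(k)}N-O(1)$.

*Proof.* Let $w$ attain $\epsilon_k$, and let $j$ be the first index at which $w$ is largest. Reserve $d=\lfloor1/\alpha\rfloor+1$ tokens. For an increasing $k$-tuple $z$ of the other tokens, let $p_z(z_i)=w_i$, and spread the remaining mass evenly over the reserved tokens. Each reserved token has probability below $\alpha$. Thus $z_j$ is the greedy token, with ties broken by index.

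For adjacent tuples $z,z'$, the pair $(p_z,p_{z'})$ arises from $(P_w,P'_w)$ by relabeling and evenly splitting the last coordinate. Its radius is therefore at most $\epsilon_k$. Since $z_j\ne z'_j$, the inputs $(p_z,z_j)$ and $(p_{z'},z'_j)$ conflict. Every coloring of the conflict graph hence colors $S(N-d,k)$, and (3) applies. ∎

### 4.3 General Upper Bound

We now show that shifts are the only obstruction. Let $A,A'$ be sets of equal size, and let $\phi:A\to A'$ be the increasing bijection. Call $(A,A')$ *$k$-linked* if there are distinct $b_1,\dots,b_k\in A$ with $\phi(b_i)=b_{i+1}$ for all $i<k$. Because $\phi$ is increasing, the orbit of any point that it moves is strictly monotone.

**Lemma 4.4 (Separating linked sets).** Let $k,R\ge2$ and $\log^{(k-1)}N\ge1$. The subsets of $V$ of size at most $R$ can be colored with $R^{O(kR)}\log^{(k-1)}N$ colors so that no two sets of the same color are $k$-linked. The implied constant is absolute.

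*Proof.* Give the empty set its own color, and write $A=\{v_1<\dots<v_r\}$. We use induction on $k$.

Let $k=2$. A random function $V\to[R^2]$ is injective on $A$ with probability at least $1/2$. There are at most $N^R$ choices of $A$. By a union bound, some family of $R\lceil\log N\rceil+1$ functions contains a function $h$ injective on each $A$. Color $A$ by
$$(h,h(v_1),\dots,h(v_r)).$$
If $A'$ has the same color, then $h(\phi(b))=h(b)$ for all $b\in A$. Injectivity rules out $\phi(b_1)=b_2$ for distinct $b_1,b_2\in A$.

Let $k\ge3$. Write tokens as binary strings of length $\lceil\log N\rceil$, most significant bit first. Let $d(a,b)$ be the first position at which $a$ and $b$ differ. For $i<j$,
$$d(v_i,v_j)=\min_{i\le t<j}d(v_t,v_{t+1}).\tag{4}$$
Thus $D(A)=\{d(a,b):a\ne b\in A\}$ has fewer than $R$ elements.

The color of $A$ has two parts. The first lists the ranks of $d(v_1,v_2),\dots,d(v_{r-1},v_r)$ within $D(A)$, and has at most $R^R$ possible values. The second is the color of $D(A)$ for parameter $k-1$, on the universe of $\lceil\log N\rceil$ positions. This gives the stated number of colors.

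Suppose that $A,A'$ have the same color, and let $\psi:D(A)\to D(A')$ be the increasing bijection. By (4),
$$\psi(d(a,b))=d(\phi(a),\phi(b)).$$
If $b_1,\dots,b_k$ link $A$ to $A'$, put $e_i=d(b_i,b_{i+1})$ for $i<k$. Then $\psi(e_i)=e_{i+1}$ for $i<k-1$.

Moreover, $e_1\ne e_2$. Indeed, if $a<b<c$, then $b$ has bit 1 at position $d(a,b)$ and bit 0 at position $d(b,c)$. The $e_i$ are therefore strictly monotone. Hence $(D(A),D(A'))$ is $(k-1)$-linked, a contradiction. ∎

**Proposition 4.5.** If $\epsilon<\epsilon_{k-1}$, then $C_N\le\log^{(k)}N+O(1)$.

*Proof.* For $k=1$, send $m$. Let $k\ge2$. By uniform continuity, there is an integer $R\ge1/\alpha$ with the following property. On alphabets of size at most $k+1$, changing each coordinate of two distributions by at most $k/R$ changes their radius by less than $\epsilon_{k-1}-\epsilon$.

Given $(p,m)$, let $A=\{v:p(v)\ge1/R\}$. The sender transmits:

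1. the numbers $\lfloor Rp(v)\rfloor$ for $v\in A$, in token order;
2. the position of $m$ in $A$;
3. the color of $A$ from Lemma 4.4.

The first two items take $O(1)$ bits, so the length is as claimed.

Suppose that conflicting inputs $(p,m)$ and $(p',m')$ have the same encoding. The increasing bijection $\phi:A\to A'$ satisfies $\phi(m)=m'\ne m$ and $|p'(\phi(v))-p(v)|<1/R$.

Follow the orbit of $m$ in both directions for as long as it is defined. This gives distinct tokens $b_1,\dots,b_{n+1}$ such that
$$m\in\{b_1,\dots,b_n\}\subseteq A,\qquad\phi(b_i)=b_{i+1},\qquad b_1\notin A',\qquad b_{n+1}\notin A.$$
Lemma 4.4 forces $n\le k-1$.

The vector $w=(p(b_1),\dots,p(b_n))$ is an $n$-profile. Pool all tokens outside the orbit. Since $p'(b_1)$ and $p(b_{n+1})$ are below $1/R$, the pooled distributions differ from $P_w$ and $P'_w$ by at most $k/R$ in each coordinate. Therefore
$$\rho(p,p')>\rho(P_w,P'_w)-(\epsilon_{k-1}-\epsilon)\ge\epsilon_n-\epsilon_{k-1}+\epsilon\ge\epsilon .$$
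This contradicts the assumed conflict. ∎

### 4.4 Below the Limiting Threshold

Define the *quantile* of an input by $u=p(\{v<m\})$. If two inputs have $m<m'$ and quantiles $u,u'$, then
$$p(\{v\le m\})-p'(\{v\le m\})\ \ge\ \alpha-(u'-u)+p'(\{m<v<m'\}).\tag{5}$$

**Proposition 4.6.** If $\epsilon<g(\alpha)$ and $\tau=g^{-1}(\epsilon)\in(0,\alpha)$, then $C_N\le\lceil\log(1/(\alpha-\tau))\rceil$.

*Proof.* By (2), conflicting inputs have total variation distance at most $\tau$. Then (5) gives $u'-u\ge\alpha-\tau$, so $\lfloor u/(\alpha-\tau)\rfloor$ is a proper coloring. Since $u\le1-\alpha$, it takes at most $1/(\alpha-\tau)$ values. ∎

### 4.5 At the Limiting Threshold

In this subsection, $\epsilon=g(\alpha)$. Inputs with almost equal quantiles can now conflict, but one distribution then almost determines the other. Let $T_m$ be the linear map that multiplies coordinates $v\le m$ by $\lambda$ and coordinates $v>m$ by $1/\lambda$.

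**Lemma 4.7 (Rigidity).** There is a constant $K=K(\alpha)$ with the following property. If $(p,m)$ and $(p',m')$ conflict, $m<m'$, and $|u'-u|\le\delta$, then
$$p'(\{m<v<m'\})\le\delta,\qquad\Vert p'-T_mp\Vert_1\le K\sqrt\delta .$$

*Proof.* Take $\mu$ and $x$ as in (2). Let $\sigma(v)=1$ for $v\le m$ and $\sigma(v)=-1$ otherwise. The left side of (5) equals $d:=\mathbb E_\mu[\sigma x]$. Since $g$ is even and $g''\ge1$,
$$g(\alpha)\ge\mathbb E_\mu\,g(\sigma x)\ge g(\alpha)+g'(\alpha)(d-\alpha)+\tfrac12\mathbb E_\mu(\sigma x-\alpha)^2 .$$
Hence $d\le\alpha$, which with (5) proves the first claim.

Inequality (5) also gives $d\ge\alpha-\delta$, so $\mathbb E_\mu(\sigma x-\alpha)^2\le2g'(\alpha)\delta$. Substituting $p=\mu(1+x)$ and $p'=\mu(1-x)$ shows that, coordinatewise,
$$|p'-T_mp|=\mu\,(1+\lambda^{\sigma})\,|\sigma x-\alpha| .$$
Cauchy–Schwarz proves the second claim with $K=(1+1/\lambda)\sqrt{2g'(\alpha)}$. ∎

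**Proposition 4.8.** $C_N(\alpha,g(\alpha))=O(\log^*N)$.

*Proof.* Put $n=\log^*N$. Choose $\delta\le\alpha/3$ with $2K\sqrt\delta\,n\lambda^{-n}\le\alpha/3$ and $\log(1/\delta)=O(n)$. The sender first transmits $\lfloor u/\delta\rfloor$. It remains to color the graph induced by one value of this integer. Direct each edge toward the input with the larger token.

We claim that all directed paths of length $n$ from a given input have the same sequence of tokens. Let $(p_i,m_i)$ and $(\tilde p_i,\tilde m_i)$ be two such paths whose tokens agree through step $i<n$. For $j\le i$, Lemma 4.7 gives
$$\Vert p_{j+1}-\tilde p_{j+1}\Vert_1\le\lambda^{-1}\Vert p_j-\tilde p_j\Vert_1+2K\sqrt\delta .$$
Thus $\Vert p_{i+1}-\tilde p_{i+1}\Vert_1\le\alpha/3$. If $m_{i+1}<\tilde m_{i+1}$, the same lemma gives $\tilde p_{i+1}(m_{i+1})\le\delta\le\alpha/3$. This is impossible because $p_{i+1}(m_{i+1})\ge\alpha$. The opposite inequality is excluded symmetrically, proving the claim.

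If the longest directed path from an input has length less than $n$, color the input by that length. Otherwise, its token sequence is a vertex of $S(N,n+1)$. Use the color of that vertex from a separate palette, which needs at most 16 colors by (3).

Along an edge between inputs of the first kind, the longest path length strictly decreases. Along an edge between inputs of the second kind, the claim shows that the token sequences are adjacent in the shift graph. The coloring is therefore proper, and the total cost is $\log(1/\delta)+\log(n+16)+O(1)=O(n)$. ∎

For the lower bound, no finite profile is confusable with its own shift. We pay for truncating an infinite profile by letting the quantile increase slightly.

**Proposition 4.9.** $C_N(\alpha,g(\alpha))=\Omega(\log^*N)$.

*Proof.* For small $|t|$, define a distribution on $\mathbb Z$ by
$$p_t(v)=\alpha\lambda^{|v|}\bigl(1-t\,\mathrm{sign}(v)\bigr).$$
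Let $q_0(v)=(p_0(v)+p_0(v-1))/2$, which has mass $1/2$ on $\{v\le0\}$. Obtain $q_s$ by multiplying $q_0$ by $1+s$ on $\{v\le0\}$ and by $1-s$ elsewhere.

The ratio $p_0/q_0$ equals $1+\alpha$ on $\{v\le0\}$ and $1-\alpha$ elsewhere. Hence $F(t,s):=\mathrm{KL}(p_t\Vert q_s)$ equals
$$\frac{1-\alpha}{2}(1+t)\ln\frac{(1+\alpha)(1+t)}{1+s}+\alpha\ln\frac{1+\alpha}{1+s}+\frac{1-\alpha}{2}(1-t)\ln\frac{(1-\alpha)(1-t)}{1-s}.$$
With $a=\frac{1-\alpha}{2}\ln(1/\lambda)>0$, Taylor's theorem gives
$$F(t,s)=g(\alpha)+at-\alpha s+O(t^2+s^2).$$
Reflection in $1/2$ shows that $\mathrm{KL}(p_{t'}(\cdot-1)\Vert q_s)=F(-t',-s)$. For $0<t<t'$, take $s=a(t+t')/(2\alpha)$. Both divergences are then
$$g(\alpha)-\frac a2(t'-t)+O(t'^2).\tag{6}$$

Restrict $p_t$ to $[-n,n]$, restrict $p_{t'}(\cdot-1)$ to $[-n+1,n+1]$, and restrict $q_s$ to $[-n,n+1]$. In each case, move the removed mass to one common extra token. All three removed masses are $\Theta(\lambda^n)$, and the original likelihood ratios are bounded above and away from zero. So each divergence changes by $O(\lambda^n)$.

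Put $J=\lfloor\lambda^{-n/4}\rfloor$ and $t_j=j\lambda^{3n/4}$ for $1\le j\le J$. Reserve the extra token. For a vertex $z$ of $S(N-1,2n+1)$, let $X(z,j)$ be the input that places the truncated $p_{t_j}$ on $z$ and selects the middle token. For large $n$, this is the greedy token.

If $z'$ is a forward shift of $z$ and $j<j'$, then $X(z,j)$ and $X(z',j')$ conflict for large $n$. Indeed, the gain in (6) is at least $a\lambda^{3n/4}/2$, while both error terms are $O(\lambda^n)$.

Suppose that fewer than $J$ colors suffice. Assign to $z$ the vector of colors of $X(z,1),\dots,X(z,J)$. This vector repeats a color at some indices $j<j'$. Adjacent tuples therefore cannot have the same vector, so (3) gives
$$J^J\ge\log^{(2n)}(N-1).$$
Take $n=\lfloor(\log^*N)/4\rfloor$. The right side is at least a tower of twos of height $2n-O(1)$, while the left side is at most doubly exponential in $O(n)$. This is a contradiction for large $N$. Thus $C_N\ge\log J=\Omega(\log^*N)$. ∎

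This completes the proof of Theorem 4.2.

Interaction does not move the boundary for constant cost. A deterministic protocol exchanging $b$ bits can be simulated in one direction by sending the sender's strategy, which takes at most $2^b$ bits.

### 4.6 Chain Graphs

Lemma 4.4 also applies when only a few level sets of each model are available. The vertices of $U(N,R,\ell)$ are the chains $A_0\subseteq\dots\subseteq A_\ell\subseteq V$ with $|A_0|=1$ and $|A_\ell|\le R$. Chains $A,B$ are adjacent if $A_0\ne B_0$ and, for every $i<\ell$, both $A_i\subseteq B_{i+1}$ and $B_i\subseteq A_{i+1}$.

The chromatic number of these graphs was studied by Erdős et al. (1986). For fixed $R\ge2\ell+1$ and large $N$, Golowich (2018) showed that it has order $\log^{(2\ell)}N$, with a factor between $2^{(R-2\ell-4)/2}$ and $2^{2^{2R+2}}$.

**Corollary 4.10.** If $R\ge2$, $\ell\ge1$ and $\log^{(2\ell)}N\ge1$, then
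$$\chi(U(N,R,\ell))\le2^{O(\ell R\log R)}\log^{(2\ell)}N .$$

*Proof.* The *level* of a token is the first $i$ for which it belongs to $A_i$. Color a chain by its list of levels in token order, together with the color of $A_\ell$ from Lemma 4.4 for $k=2\ell+1$.

Suppose that adjacent chains have the same color. Then $\phi(A_i)=B_i$ for every $i$. Adjacency gives $\phi(A_i)\subseteq A_{i+1}$ and $\phi^{-1}(A_i)\subseteq A_{i+1}$ for $i<\ell$. The element of $A_0$ is moved by $\phi$, and its orbit stays in $A_\ell$ for $\ell$ steps in each direction. So $(A_\ell,B_\ell)$ is $(2\ell+1)$-linked, a contradiction. ∎

## 5 Two-Sided Rényi Mismatch

### 5.1 Setup and Notation

The constructions above let one model assign probability zero to a token that the other considers possible. We now exclude this.

Fix $1\le\beta<\infty$. Let $D_1=\mathrm{KL}$, and let $D_\beta(p\Vert q)=\frac1{\beta-1}\ln\sum_vp(v)^\beta q(v)^{1-\beta}$ for $\beta>1$. Put
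$$\bar D_\beta(p,q)=\max\{D_\beta(p\Vert q),D_\beta(q\Vert p)\}.$$
Define the radius $\rho_\beta$ and the cost $C_N^\beta$ as before, with $\bar D_\beta$ in place of KL. Rényi divergences satisfy data processing, lower semicontinuity and joint quasi-convexity (van Erven and Harremoës, 2014).

The relevant threshold is
$$\epsilon^*_\beta(\alpha)=\inf_{0<u<1-\alpha}\rho_\beta\bigl(\mathrm{Ber}(u+\alpha),\mathrm{Ber}(u)\bigr).$$

### 5.2 Exact Threshold

Each hard input must now give some mass to every token used by its neighbors. The following lemma lets us do so without losing chromatic number.

**Lemma 5.1 (Listing neighbors).** Suppose that $\chi(G)>c$. Let $G^+$ have vertices $(x,S)$, where $S$ is a set of at most $c$ neighbors of $x$. Join $(x,S)$ to $(y,T)$ when $y\in S$ and $x\in T$. Then $\chi(G^+)>c$.

*Proof.* Suppose that $G^+$ has a proper $c$-coloring. Call a color $i$ *universal* for $x$ if every neighbor of $x$ belongs to some $S$ for which $(x,S)$ has color $i$.

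Every $x$ has a universal color. Otherwise, choose for each color $i$ a neighbor $y_i$ witnessing its failure. Then $(x,\{y_1,\dots,y_c\})$ can have no color.

Adjacent vertices of $G$ cannot share a universal color, since that would give a monochromatic edge in $G^+$. Choosing one universal color for each vertex therefore properly colors $G$, a contradiction. ∎

**Theorem 5.2.** If $\epsilon<\epsilon^*_\beta(\alpha)$, then $C^\beta_N=O(1)$. If $\epsilon>\epsilon^*_\beta(\alpha)$, then $C^\beta_N=\Omega(\log^*N)$, even for greedy tokens of distributions with entropy $O(1)$.

*Proof.* Suppose first that $\epsilon<\epsilon^*_\beta(\alpha)$. The pairs $(a,b)$ with $\rho_\beta(\mathrm{Ber}(a),\mathrm{Ber}(b))\le\epsilon$ form a compact set.

No such pair has $a-b\ge\alpha$. If one did, finite two-sided divergence would force $0<b<a<1$. Quasi-convexity would then put $(b+\alpha,b)$ in the same set, contradicting the definition of $\epsilon^*_\beta$. Hence $a-b\le\tau$ on this set for some $\tau<\alpha$. By data processing and (5), the quantile code of Proposition 4.6 works with this $\tau$.

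Now suppose that $\epsilon>\epsilon^*_\beta(\alpha)$.

*An infinite profile.* Choose $u\in(0,1-\alpha)$ and $\zeta\in(0,1)$ such that $\mathrm{Ber}(u+\alpha)$ and $\mathrm{Ber}(u)$ both have $\bar D_\beta$-divergence strictly below $\epsilon$ from $\mathrm{Ber}(\zeta)$. For $i\ge0$, set
$$w_{-i}=\alpha\Bigl(\frac{u}{u+\alpha}\Bigr)^i,\qquad w_i=\alpha\Bigl(\frac{1-u-\alpha}{1-u}\Bigr)^i .$$
The distributions $(w_i)$ and $(w_{i-1})$ give $\{i\le0\}$ masses $u+\alpha$ and $u$. Their ratio is constant on this set and on its complement.

Let $f_i=\zeta/(u+\alpha)$ for $i\le0$, and let $f_i=(1-\zeta)/(1-u-\alpha)$ otherwise. The divergences between $(f_iw_i)$ and either profile equal the corresponding Bernoulli divergences. They are therefore strictly below $\epsilon$.

*The graph.* Put $\eta=2^{-\gamma\log^*N}$ and $c=\lfloor\eta^{-1/(4\beta)}\rfloor$. The interval $I=\{i:w_i\ge\eta\}$ has size $k=\Theta(\log(1/\eta))$. Choose the constant $\gamma>0$ so that $k\le\frac12\log^*N$ for large $N$. By (3), $G_0=S(N,k)$ then has chromatic number above $c$.

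Let $G_{j+1}=G_j^+$, and fix $J$ with $(c+1)^J\ge N$. Lemma 5.1 gives $\chi(G_J)>c$.

For a vertex of $G_0$, let $\Lambda$ be its set of tokens. Recursively define
$$\Lambda(x,S)=\Lambda(x)\cup\bigcup_{y\in S}\Lambda(y).$$
For $x\in G_J$ and $j\le J$, let $\Lambda_j(x)$ be this set for the projection of $x$ to $G_j$. For $j>J$, put $\Lambda_j(x)=V$. Projections preserve adjacency. Thus, for every $j$ and all adjacent $x,y\in G_J$,
$$|\Lambda_j(x)|\le k(c+1)^j,\qquad\Lambda_j(x)\subseteq\Lambda_{j+1}(y).\tag{7}$$

*The inputs.* Let $(z_i)_{i\in I}$ be the tuple underlying $x$, and put $\theta=1/(2c+2)$. Let $p_x$ be the normalization of
$$\tilde p_x=\sum_{i\in I}w_i\mathbf 1_{\{z_i\}}+\eta\sum_{j\ge0}\theta^j\mathbf 1_{\Lambda_j(x)},$$
and let $m_x=z_0$. The second sum is at most $2\eta$ at each token and has total mass at most $2\eta k$. Hence $p_x(m_x)=\alpha+O(\eta k)$.

Rescale the mass of $m_x$, and separately that of its complement, so that $p_x(m_x)=\alpha$ exactly. At every token we still have $p_x=(1+O(\eta k))\tilde p_x$. For small $\eta$, the token $m_x$ is greedy.

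*Adjacent inputs conflict.* Let $y$ be adjacent to $x$, with its tuple shifted forward. Then $m_y=z_1\ne m_x$. Let $q$ be the normalization of $p_x$ multiplied by $f_0$ on $\{v\le m_x\}$ and by $f_1$ elsewhere.

All ratios among $p_x,p_y,q$ are $O(c)$. To see this, note that the second sums in $\tilde p_x$ and $\tilde p_y$ are within a factor $1/\theta$ by (7). The first sums have bounded ratio on common tokens. A token in only one of the two tuples has weight $O(\eta)$ there, and weight at least $\eta\theta$ in the other input by (7).

At tokens $z_i$ with $w_i\ge\sqrt\eta$, the three distributions equal $w_i$, $w_{i-1}$ and $f_iw_i$, up to factors $1+O(\sqrt\eta)$. The remaining tokens have total mass $O(\sqrt\eta)$ under each distribution. Each sum defining one of the four relevant divergences therefore differs from its value for the infinite profile by
$$O(c^\beta\sqrt\eta)=O(\eta^{1/4}).$$
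For large $N$, all four divergences are below $\epsilon$. Adjacent vertices of $G_J$ thus give conflicting inputs, and $C_N^\beta\ge\log c=\Omega(\log^*N)$.

*Entropy.* Up to the factors $1+O(\eta k)$, the distribution $p_x$ is a mixture of a truncated two-sided geometric distribution and the uniform distributions on the sets $\Lambda_j(x)$. The latter have weights $O(\eta k2^{-j})$. Its entropy is therefore at most
$$O(1)+\sum_{j\ge0}O(\eta k2^{-j})\bigl(\log k+j\log(c+1)\bigr)=O(1).\qquad∎$$

### 5.3 Consequence for Compression

**Corollary 5.3.** Fix a finite $\beta\ge1$ and any $\epsilon>0$. Consider a deterministic variable-length code that recovers every message whenever $\bar D_\beta(p,q)\le\epsilon$. For some $p$ with $H(p)=O(1)$, its expected length is $\Omega(\log^*N)$.

*Proof.* Since $\epsilon_\beta^*(\alpha)\to0$ as $\alpha\to0$, we can fix $\alpha$ with $\epsilon_\beta^*(\alpha)<\epsilon$. The inputs in Theorem 5.2 require more than $c$ distinct codewords. One of these has length at least $\log c-1$, and its message has probability $\alpha$. ∎

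## 6 Conclusion

Under KL mismatch, the cost of deterministic token transmission is set by the shortest probability profile that can be confused with its own shift. A shortest profile of length $k$ gives a cost of $\log^{(k)}N+O(1)$. At the limit of the resulting thresholds the cost is $\Theta(\log^*N)$, and below it a rounded quantile suffices. Strengthening the mismatch guarantee to any finite Rényi order, in both directions, does not remove the dependence on $N$ from compression.

Two questions remain. The first is the original infinite-order case of Haramaty and Sudan. Our construction uses likelihood ratios of order $c$ to defeat $c$ colors, so it does not apply under a fixed bound on those ratios. The second is whether the lower bound in Theorem 5.2 is tight.

## A Appendix

### A.1 Bounds for Shift Graphs

Write $\chi_k=\chi(S(N,k))$, so that $\chi_1=N$.

Given a proper coloring of $S(N,k+1)$, assign to each $k$-tuple the set of colors of its extensions to the right. The color of $(z_1,\dots,z_{k+1})$ belongs to the set of $(z_1,\dots,z_k)$, but not to that of $(z_2,\dots,z_{k+1})$. Hence $\chi_k\le2^{\chi_{k+1}}$, which proves the lower bound in (3).

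Conversely, write the colors of $S(N,k)$ in binary. Color a $(k+1)$-tuple by a position at which the colors of its prefix and suffix differ, together with the prefix's bit at that position. Adjacent tuples that choose the same position have different bits. Thus $\chi_{k+1}\le2\lceil\log\chi_k\rceil$.

For $y\ge1$, we have
$$2\lceil\log(4(y+3))\rceil\le10+2\log y\le4(\log y+3).$$
The upper bound follows by induction. ∎

### A.2 Proof of Proposition 4.1

*Lower bounds.* Let $w$ be a $k$-profile with $w_j\ge\alpha$. The masses of the first $j$ coordinates under $P_w$ and $P'_w$ differ by $w_j$. So (2) gives $\epsilon_k\ge g(\alpha)$.

Put $w_0=w_{k+1}=0$. Using $g(x)\ge x^2/2$ in (2), and then Cauchy–Schwarz,
$$\rho(P_w,P'_w)\ge\frac14\sum_{i=1}^{k+1}\frac{(w_i-w_{i-1})^2}{w_i+w_{i-1}}\ge\frac14\sum_{i=1}^{k+1}\bigl(\sqrt{w_i}-\sqrt{w_{i-1}}\bigr)^2\ge\frac{\alpha}{k+1}.$$
Terms of the form $0/0$ are read as zero. The last step uses that $\sqrt{w_i}$ rises from 0 to at least $\sqrt\alpha$ and returns to 0.

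*Upper bounds.* If $w$ is a palindrome, the mixture $(P_w+P'_w)/2$ has the same divergence from both distributions. Hence $\rho=I_{1/2}$. For $k=1$ this equals $w_1\ln2$, so $\epsilon_1=\alpha\ln2$.

Now take $w=(\alpha\lambda^{|i|})_{|i|\le n}$. In (2), $|x|=\alpha$ wherever the two shifted profiles overlap, and $x=0$ on the last coordinate. The two remaining coordinates have total $\mu$-mass $\alpha\lambda^n$. Therefore
$$\epsilon_{2n+1}\le g(\alpha)+\alpha\lambda^n\ln2\le g(\alpha)+\lambda^n .$$

*Strict decrease.* Take a profile attaining $\epsilon_k$ and delete its trailing zeros. Append an entry $t>0$. Take its mass from the leftover $1-|w|$ or from a positive entry, while keeping some entry at least $\alpha$. This is possible for small $t$ because $\alpha<1$.

Choose $\pi_0\in(0,1/2)$ whose binary entropy is at most $g(\alpha)/2$. For $\pi\notin[\pi_0,1-\pi_0]$, every pair of distributions has $I_\pi\le g(\alpha)/2\le\epsilon_k/2$.

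For $\pi\in[\pi_0,1-\pi_0]$, consider (1) coordinate by coordinate. One coordinate changes from $(0,y)$, with $y>0$, to $(t,y+O(t))$. Its contribution changes by $\pi t\ln t+O(t)$. The new coordinate $(0,t)$ contributes $O(t)$. Every other entry that changes was positive, so its effect is also $O(t)$. These estimates are uniform in $\pi$.

For small $t$, the total change is therefore uniformly negative on this interval. By (1), the new profile has radius below $\epsilon_k$. Padding it with zeros if necessary gives $\epsilon_{k+1}<\epsilon_k$. ∎
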